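# Joint asymptotic normality and minimax rates for inhomogeneous Lévy models with a growing number of maturities

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral calibration of finite-activity inhomogeneous Lévy models from noisy option prices is studied when the number $n$ of maturities grows as the strike mesh $\Delta$ shrinks. For independent errors with bounded fourth moments and noise levels that decay in the strike, a Gaussian coupling is proven whose constants do not depend on $n$ or on the maturities. If the noise levels are also bounded below and the cutoffs meet a summability condition, all $4n$ estimators are jointly asymptotically normal.

Next, the maturities are taken equidistant, with $n^2\Delta\log(2n)\to0$ and volatilities bounded away from zero. The minimax rate of every period is found under Hölder regularity in time of order $\beta\in[0,1]$, with the lower bound for Gaussian errors. When $n$ is a power of $1/\Delta$, this rate is logarithmic at fixed dates and polynomial in the first periods. With model-dependent cutoffs, asymptotic normality holds within any diverging factor of the rate. A test of homogeneity is also derived.

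## Chapter 1. Introduction

Option prices record what the market expects between today and each maturity. Exchanges now list weekly and daily expiries, so one day of quotes contains many maturities, some of them very short. A calibration method should stay reliable as these are added, and it should gain from them.

Belomestny and Reiß (2006) introduced the spectral method for a single maturity. They showed that its rates, which are logarithmic for positive volatility, are minimax. Söhl (2014) proved asymptotic normality in a white noise version of that model, both for zero and for positive volatility. Söhl and Trabs (2014) based confidence intervals on a finite sample variance.

The report [S], which is the starting point here, lets the Lévy triplet change at each of $n$ maturities. Its Theorem 1 treats each estimator separately, for fixed $n$, positive volatilities and sub-Gaussian errors. As I recall, the model with fixed $n$ has also been studied by Koorevaar, Söhl and Tendijck; I have not been able to consult that work. Qin and Todorov (2019) and Todorov (2019) work with general semimartingales and a maturity that tends to zero, and they estimate the characteristics at time zero. I know of no result for the whole term structure with $n\to\infty$.

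Theorem 1 of [S] is improved in three ways, under the assumptions on the noise and the weights given in Chapter 3.

1. The marginal limits are replaced by one non-asymptotic Gaussian coupling for all maturities, parameters and admissible cutoffs. Fourth moments suffice and volatilities may vanish.
2. For equidistant maturities and volatilities bounded away from zero, the $4n$ estimators are jointly normal, with suitable cutoffs, whenever $n^2\Delta\log(2n)\to0$. Up to the logarithm, this is the whole range in which all periods can be estimated consistently under Gaussian errors without regularity in time.
3. In that setting, normality is obtained almost at the minimax rate of each period. This rate can be polynomial, and it can improve further when the parameter is Hölder continuous in time.

Chapters 2 and 3 define the processes and the estimators. Chapter 4 contains the limit theorem and the rates. Chapter 5 treats estimated variances and the test. Limitations and conclusions follow in Chapters 6 and 7, and the proofs are in Chapter 8 and Appendix A.

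## Chapter 2. Lévy processes

Let $0=T_0<T_1<\dots<T_n\le1$ and $h_j=T_j-T_{j-1}$. The process $X$ starts at $0$ and has independent increments. On $[T_{j-1},T_j]$ it is a Lévy process with volatility $\sigma_j$, drift $\gamma_j$ and Lévy density $\nu_j$ of finite mass $\lambda_j$.

Put $\mu_j(y)=e^y\nu_j(y)$ and $\mathcal Fg(u)=\int e^{iuy}g(y)\,dy$. By the Lévy–Khintchine formula, $\phi_j(u):=Ee^{(1+iu)X_{T_j}}=e^{\Psi_j(u)}$, where $\Psi_j=\sum_{l\le j}h_l\psi_l$ and
$$\psi_l(u)=-\tfrac12\sigma_l^2u^2+i(\sigma_l^2+\gamma_l)u+(\tfrac12\sigma_l^2+\gamma_l-\lambda_l)+\mathcal F\mu_l(u).\tag{2.1}$$
Accordingly, write
$$\Psi_j(u)=-\tfrac12A_ju^2+iB_ju+C_j+\mathcal F\bar\mu_j(u),\qquad A_j=\sum_{l\le j}h_l\sigma_l^2,\quad \bar\mu_j=\sum_{l\le j}h_l\mu_l .$$
If the characteristics vary inside the periods, the same formulas hold with their period averages.

## Chapter 3. The model

**Definition 1.** Fix an integer $s\ge2$, $R\ge3$ and $\sigma_{\max}>0$. The class $\mathcal G$ consists of the models in which every period satisfies the martingale condition $\sigma_j^2/2+\gamma_j+\int(e^y-1)\nu_j(y)\,dy=0$ and
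$$0\le\sigma_j\le\sigma_{\max},\qquad |\gamma_j|,\ \lambda_j,\ Ee^{2X_{T_j}},\ \max_{l\le s}\|\mu_j^{(l)}\|_2,\ \|\mu_j^{(s)}\|_\infty\le R .$$

This is the class of [S], with zero volatility allowed. The option function is $\mathcal O_j(y)=E(e^{X_{T_j}}-e^y)^+$ for $y\ge0$ and $E(e^y-e^{X_{T_j}})^+$ for $y<0$. The formula of Carr and Madan (1999) reads $\phi_j(u)=1+iu(1+iu)\mathcal F\mathcal O_j(u)$.

### 3.1 The observations and the estimators

The data are $O_{j,r}=\mathcal O_j(x_{j,r})+\delta_{j,r}\varepsilon_{j,r}$.

- **(N1)** For each $j$, the $x_{j,r}$ form a finite equidistant grid with mesh $\Delta_j\le1$, whose range contains $[\log\Delta_j,-\log\Delta_j]$. The $\varepsilon_{j,r}$ are independent and centred, with variance $1$ and $E\varepsilon_{j,r}^4\le R$. For some fixed $\varrho>1$, $0\le\delta_{j,r}\le R(1+|x_{j,r}|)^{-\varrho}$.
- **(N2)** $\delta_{j,r}\ge R^{-1}e^{-R|x_{j,r}|}$.

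The decay in (N1) takes the place of the weighted summability condition in Proposition 3 of [S].

Let $\Lambda(y)=(1-|y|)^+$ and define
$$\tilde{\mathcal O}_j(y)=\sum_rO_{j,r}\Lambda\big((y-x_{j,r})/\Delta_j\big),\qquad \tilde\phi_j(u)=1+iu(1+iu)\mathcal F\tilde{\mathcal O}_j(u).$$
Given a cutoff $U\ge1$, let $\tilde\Psi_j$ be the continuous logarithm of $\tilde\phi_j$ on $[-U,U]$ with $\tilde\Psi_j(0)=0$. Put $\tilde\Psi_j=0$ if $j=0$ or if $\tilde\phi_j$ has a zero there. Trimming the logarithm at a level below $|\phi_j|/2$, as in [S], changes none of the results.

Fix $x\ne0$. The symbol $\xi$ stands for $\sigma^2,\gamma,\lambda$ or $\nu(x)$, and then $k=3,2,1$ or $0$, respectively. The real weights $w_\sigma,w_\lambda,w_\nu$ are even and $w_\gamma$ is odd. They vanish outside $[-1,1]$ and satisfy
$$\int u^2w_\sigma=-2,\qquad \int w_\sigma=\int u^2w_\lambda=0,\qquad\int uw_\gamma=\int w_\lambda=1 .$$
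Put $w_\xi^U(u)=U^{-k}w_\xi(u/U)$ and $g_l=\mathcal F^{-1}[(u-i)^lw_\nu^U](x)$. Define
$$W_\sigma=w_\sigma^U,\qquad W_\gamma=-W_\sigma-iw_\gamma^U,\qquad W_\lambda=\tfrac12W_\sigma+W_\gamma-w_\lambda^U,$$
$$W_\nu=e^{-x}\Big(\tfrac1{2\pi}e^{-iux}w_\nu^U+\tfrac12g_2W_\sigma-ig_1W_\gamma+g_0W_\lambda\Big).$$
With $W=W_\xi$, the spectral estimators and their bias $b_j$ are given by
$$\hat\Xi_j=\int W\tilde\Psi_j,\qquad \Xi_j=\int W\Psi_j,\qquad \hat\xi_j=\frac{\hat\Xi_j-\hat\Xi_{j-1}}{h_j},\qquad \frac{\Xi_j-\Xi_{j-1}}{h_j}=\xi_j+b_j .$$
All these quantities are real, because $W(-u)=\overline{W(u)}$. The first three estimators are those of [S]. The fourth is the version $e^{-x}\hat\mu_j(x)$ mentioned there, although [S] prefers a variant built from a shifted exponent.

- **(W1)** For some $q\ge0$, each $w_\xi(u)/(1-|u|)^q$ extends continuously to $[-1,1]$ and is nonzero at $1$.
- **(W2)** The functions $w_\sigma/u^s$, $w_\gamma/u^s$, $w_\lambda/u^s$ and $(1-w_\nu)/u^s$ are Fourier transforms of integrable functions.

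Both conditions can be met for every $q>0$. Take $w_\nu=(1-u^{2s})_+^q$, and for the other weights take $u^{2s}(1-u^2)_+^q$ times the polynomial of degree at most two that is fixed by parity and the moment conditions. The functions in (W2) then lie in a Sobolev space of order above $1/2$.

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $s,R,\sigma_{\max},\varrho,x$ and the weights. For Theorem 2 they may also depend on $\sigma_{\min}$ and $\beta$.

## Chapter 4. Asymptotic normality

For $j\ge1$, put
$$\kappa_j=\sqrt{\Delta_j}\,U^2e^{A_jU^2/2},\qquad \ell_j=\frac U{1+A_jU^2},\qquad v_j=\kappa_jU^{-k}\Big(\frac{\ell_j}U\Big)^q\min(\ell_j,\sqrt{\ell_j}).$$
Here $\kappa_j$ is the relative error of $\tilde\phi_j$ at the cutoff, and $\ell_j$ is the width of the frequency band that carries the noise. With $\operatorname{sinc}y=\sin(y)/y$, define
$$H_j(u)=\frac{iu(1+iu)\operatorname{sinc}^2(u\Delta_j/2)}{\phi_j(u)},\qquad f_j=WH_j,\qquad \tau_j^2=\Delta_j^2\sum_r\delta_{j,r}^2\big(\mathcal Ff_j(x_{j,r})\big)^2 .$$
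Finally, let $\mathcal E_j(U)=\kappa_j^2\log(2+\ell_j)+\sqrt{\Delta_j}$. All these quantities are $0$ for $j=0$.

**Theorem 1.** *Assume (N1) and (W1), and let the model belong to $\mathcal G$. There are constants $c_0,C>0$ and, on an extension of the probability space, independent standard normal variables $\zeta_{j,r}$, not depending on $\xi$ or $U$, such that the following holds for*
$$G_j=\Delta_j\sum_r\delta_{j,r}\,\mathcal Ff_j(x_{j,r})\,\zeta_{j,r}\sim N(0,\tau_j^2),\qquad G_0=0 .$$

*(a) If $\kappa_j^2\log(2+\ell_j)\le c_0$, there is an event $\Omega_j=\Omega_j(U)$ with $P(\Omega_j^c)\le C\kappa_j^2$ and*
$$E\big[1_{\Omega_j}(\hat\Xi_j-\Xi_j-G_j)^2\big]\le C\big(\kappa_j^2+\sqrt{\Delta_j}\big)v_j^2 .$$

*(b) Under the same condition, $\tau_j\le Cv_j$. If (N2) holds and $U\ge C$, then also $\tau_j\ge v_j/C$.*

*(c) Consider any sequence of models and designs satisfying these assumptions and (N2), in which $n$ and the maturities may vary. Use the cutoff $U_j$ for period $j$, and at this cutoff put*
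$$\Sigma_j=\frac{(\tau_j^2+\tau_{j-1}^2)^{1/2}}{h_j},\qquad Z_j^\xi=\frac{G_j-G_{j-1}}{h_j\Sigma_j}.$$
*If $\min_jU_j\to\infty$ and $\sum_{j\le n}\big(\mathcal E_j(U_j)+\mathcal E_{j-1}(U_j)\big)\to0$, then*
$$\sum_{j=1}^n\sum_\xi\Big(\frac{\hat\xi_j-\xi_j-b_j}{\Sigma_j}-Z_j^\xi\Big)^2\xrightarrow{P}0 .$$

*(d) Under (W2), $|b_j|\le CU^{-(s+k)}$.*

The array $(Z_j^\xi)$ is Gaussian, has unit variances and is one-dependent in $j$. Part (c) is therefore joint normality of all $4n$ estimators in the Euclidean norm. The setting of [S] is a special case.

**Corollary 1.** *Assume (N1) and (W1), and fix a model in $\mathcal G$ with positive volatilities. Let $\delta_{j,r}=\delta_j(x_{j,r})$, where $\delta_j\not\equiv0$ is continuous and bounded by $R(1+|y|)^{-\varrho}$. If $U\to\infty$ and $\kappa_j\to0$, then*
$$\tau_j^2\sim2\,\Gamma(q+1)^2|w^*|^2\|\delta_j\|_2^2\,e^{-2C_j}A_j^{-2q-2}\,\Delta_jU^{2-2k-4q}e^{A_jU^2}.$$
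*Here $|w^*|=\lim_{u\uparrow1}|w_\xi(u)|/(1-u)^q$, multiplied by $e^{-x}/(2\pi)$ if $\xi=\nu(x)$. The conclusion of Theorem 1(c) then holds without (N2), provided $U_j\to\infty$ and $\kappa_j(U_j)+\kappa_{j-1}(U_j)\to0$ for each $j$.*

For $q=0$, this gives the variances of [S] for $\sigma^2$, $\gamma$ and $\lambda$. The last condition follows from (4.1) and (4.2) of [S] and has no logarithmic factor. The order condition imposed on the weights in [S] forces them to vanish at $\pm1$, which makes the limits displayed there degenerate. The case $q>0$ supplies the non-degenerate normalisation.

The proof splits the error into a bias, a linear term and a remainder. The main step is to show that the remainder is at most of order $\kappa_jv_j$ for every band width $\ell_j$. The linear term is then coupled with $G_j$ over blocks of strikes.

### 4.1 The optimal convergence rates

In this section $T_l=l/n$ and $\Delta_l=\Delta\to0$, with
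$$n^2\Delta\log(2n)\to0 .\tag{4.1}$$
The period $j$ may depend on $\Delta$. Put $t=T_j$ and $p=s+k$. Fix $\beta\in[0,1]$ and $0<\sigma_{\min}<\sigma_{\max}$ with $e^{\sigma_{\min}^2}<R$.

Let $\mathcal G_\beta^\xi$ consist of the models in $\mathcal G$ with all $\sigma_l\ge\sigma_{\min}$ and, if $\beta>0$,
$$|\xi_l-\xi_{l'}|\le R|T_l-T_{l'}|^\beta\qquad\text{for all }l,l' .$$
No regularity in time is required of the other parameters, and none at all when $\beta=0$.

To use this regularity, take $1\le m\le n$ and $j_*=\max(j,m)$. Fit a line by least squares to the points $(T_l,\hat\Xi_l)$, $j_*-m\le l\le j_*$, all computed at one cutoff. Its slope is
$$\bar\xi_j=\sum_lc_l\hat\Xi_l,\qquad c_l=\frac{12n(l-j_*+m/2)}{m(m+1)(m+2)}.$$
Put $\bar\Sigma^2=\sum_lc_l^2\tau_l^2$. For $m=1$, the slope is $\hat\xi_j$.

Define
$$V=\max\Big\{(n^2\Delta)^{-\frac1{2s+5}},\ (n/\Delta)^{\frac{\beta}{(2s+5)\beta+3p}}\Big\}.$$
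If $\xi\neq\sigma^2$ or $tV^2\ge1$ (Case I), let
$$\rho=\Big(\frac t{\log(1+tV^2)}\Big)^{(s+k)/2}.$$
If $\xi=\sigma^2$ and $tV^2<1$ (Case II), let
$$\rho=\min_{1\le m\le n}\{\mathfrak b(m)+N(m)\},\qquad N(m)=n\sqrt\Delta\,m^{-3/2}\max(t,m/n)^{1/4}.$$
Here $\mathfrak b(1)=0$ and $\mathfrak b(m)=((m-1)/n)^\beta$ for $m\ge2$. Only $m=1$ is admitted if $\beta=0$.

**Theorem 2.** *In this setting, assume (N1), (N2), (W1) and (W2), with $0<q<(s-1)/2$.*

*(a) There are $m$ and $U$, not depending on the model, such that for every $z>0$*
$$\limsup_{\Delta\to0}\ \sup_{\mathcal G^\xi_\beta}P(|\bar\xi_j-\xi_j|>z\rho)\le C/z^2 .$$

*(b) If the errors are Gaussian, then, with the infimum taken over all estimators,*
$$\liminf_{\Delta\to0}\ \inf_{\check\xi}\ \sup_{\mathcal G_\beta^\xi}P(|\check\xi-\xi_j|\ge c\rho)\ge1/4 .$$

*(c) For every $\omega=\omega(\Delta)\to\infty$ and every sequence of models in $\mathcal G^\xi_\beta$, there are cutoffs, depending on the models, such that with $m$ as in (a)*
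$$\bar\Sigma=O(\omega\rho),\qquad(\bar\xi_j-\xi_j)/\bar\Sigma\xrightarrow{D}N(0,1).$$

**Corollary 2.** *Let $\beta=0$ in Theorem 2. For every $\omega\to\infty$ and every sequence of models in the class, there are cutoffs $U_1,\dots,U_n$, shared by the four parameters, such that*
$$\max_{j,\xi}\Big|\frac{\hat\xi_j-\xi_j}{\Sigma_j}-Z_j^\xi\Big|\xrightarrow{P}0,\qquad \Sigma_j\lesssim\omega\Big(\frac{T_j}{\log(1+T_jV^2)}\Big)^{(s+k)/2}\quad\text{for all }j,\xi .$$

For fixed $n$, $\rho\asymp|\log\Delta|^{-(s+k)/2}$, which is the rate of [S]. If $n\asymp\Delta^{-\alpha}$ with $0<\alpha<2/(2s+9)$, then
$$\rho\asymp\big(T_j/|\log\Delta|\big)^{(s+k)/2}\qquad\text{for every }j .$$
The additional maturities thus cost nothing in rate at fixed dates, and they give polynomial rates in the first periods.

With more maturities, regularity in time matters. For $s=2$ and $n\asymp\Delta^{-1/3}$, the rate for $\nu_1(x)$ is $\Delta^{2/27}$ if $\beta=0$ and $\Delta^{8/45}$ if $\beta=1$.

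Suppose that the characteristics vary continuously and that $\xi(\cdot)$ is $\beta$-Hölder with constant $R$. Then $|\xi_j-\xi(T_j)|\le Rn^{-\beta}$. Parts (a) and (c) therefore hold for the spot value $\xi(T_j)$ whenever $n^{-\beta}=O(\rho)$.

Condition (4.1) is almost necessary. If $\beta=0$, the errors are Gaussian and $n^2\Delta$ stays bounded away from zero, then $\xi_n$ has no uniformly consistent estimator. This is shown at the end of Section 8.4.

## Chapter 5. The finite sample variance

Assume that the $\delta_{j,r}$ are known. Let $\hat\tau_j$ be $\tau_j$ with $\phi_j$ replaced by $\tilde\phi_j$, and set $\hat\tau_j=1$ if this is undefined or zero. This is the method of Söhl and Trabs (2014) and [S].

**Proposition 1.** *Under all conditions of Theorem 1(b), $E[1_{\Omega_j}(\hat\tau_j/\tau_j-1)^4]\le C\kappa_j^4$. Theorem 1(c), Theorem 2(c) and Corollary 2 remain true when the errors are standardised with $\hat\tau_j$ in place of $\tau_j$.*

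A test of homogeneity is listed in [S] as a topic for further research. The coupling provides one that needs no undersmoothing.

**Theorem 3.** *Assume (N1), (N2) and (W1), and consider models in $\mathcal G$ with $n\ge2$ periods that all have the same triplet. Use a common cutoff $U\to\infty$ with $\sum_j\mathcal E_j(U)\to0$. Then $\mathcal Q=\min_{\theta\in\mathbb R}\sum_j(\hat\Xi_j-\theta T_j)^2/\hat\tau_j^2$ satisfies*
$$\sup_z\big|P(\mathcal Q\le z)-P(\chi^2_{n-1}\le z)\big|\to0 .$$

Since $A_j\le\sigma_{\max}^2T_j$, such a cutoff can be chosen without knowing the model.

## Chapter 6. Discussion and further research

As in [S], the undersmoothing cutoffs depend on the volatilities, and their choice from the data is not treated here. Theorem 2 does not cover $\beta>1$, nor designs with $\beta>0$ that violate (4.1). Assumption (N2) excludes errors proportional to the price when maturities tend to zero. The power of the test and the finite sample performance are not studied.

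## Chapter 7. Conclusion

Under the stated assumptions, the spectral estimators stay jointly Gaussian when the number of maturities grows almost as fast as $\Delta^{-1/2}$. After smoothing in time where this helps, they attain the minimax rate of every period. For polynomially many maturities, that rate passes from polynomial in the first periods to logarithmic at fixed dates.

## Chapter 8. Proofs

In Sections 8.1 and 8.2 the index $j$ is mostly dropped. Except for the bias bound, the condition of Theorem 1(a) is in force with $c_0$ small. In particular, $\kappa\le1$ and $\ell\le U\le\Delta^{-1/4}$.

### 8.1 The estimator $\tilde\Psi$

The martingale condition gives $\|\mu_l\|_1\le2R$. Hence $B_j$, $C_j$ and $\mathcal F\bar\mu_j$ are bounded. For $|u|\le U$, we have $A(U^2-u^2)\ge AU(U-|u|)\ge(U-|u|)/\ell-1$, so
$$\sqrt\Delta\,|H(u)|\lesssim\kappa\,e^{-(U-|u|)/(2\ell)}.\tag{8.1}$$

The function $\mathcal O$ is continuous, monotone on each half-line, and at most $\min(1,Re^{-|y|})$. Its total variation is thus at most $2$, and (N1) gives $\|E\tilde{\mathcal O}-\mathcal O\|_1\lesssim\Delta$. Therefore
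$$\tilde\phi/\phi=1+L+d,\qquad L(u)=\sum_ra_r(u)\varepsilon_r,\qquad a_r(u)=\Delta\delta_rH(u)e^{iux_r},$$
where $d$ is deterministic and $|d|\lesssim\Delta|H|\lesssim\kappa$. For small $c_0$, $|d|\le1/4$. Since $\Delta\sum_r\delta_r^2\lesssim1$, the fourth moment assumption gives
$$(E|L(u)|^4)^{1/4}\lesssim\sqrt\Delta\,|H(u)|\lesssim\kappa .\tag{8.2}$$

**Proposition 2.** *Let $\Omega=\{\sup_{|u|\le U}|L(u)|<1/4\}$. Then $P(\Omega^c)\lesssim\kappa^2$, and $P(|L(u)|\ge1/4)\lesssim\kappa^2/(1+\ell)$ for each $|u|\le U$.*

*Proof.* Write $L=\sqrt\Delta\,HY$ with $Y(u)=\sqrt\Delta\sum_r\delta_r\varepsilon_re^{iux_r}$. Let $Y^\zeta$ be the same sum with the variables $\zeta_r$ of Lemma 1 in Appendix A. Choose $\alpha\in(1/2,1]$ with $\alpha<\varrho-1/2$.

For $u,u'\in[-U,U]$ with $|u-u'|\le1$, the function $F(y)=e^{iuy}-e^{iu'y}$ satisfies
$$|F(y)|\le2|u-u'|^\alpha|y|^\alpha,\qquad |F'|\le U|F|+|u-u'| .$$
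Lemma 1 and $\Delta U^2\le\sqrt\Delta$ bound the mean squares of the values and the increments of $Y-Y^\zeta$ by $C\sqrt\Delta$ and $C\sqrt\Delta|u-u'|^{2\alpha}$. The same bounds without $\sqrt\Delta$ hold for $Y^\zeta$.

Since $2\alpha>1$, dyadic chaining on a unit interval $I\subset[-U,U]$ gives $E\sup_I|Y-Y^\zeta|^2\lesssim\sqrt\Delta$ and $E\sup_I|Y^\zeta|\lesssim1$. By Chebyshev's inequality and Gaussian concentration,
$$P(\sup\nolimits_I|Y|\ge z)\lesssim\sqrt\Delta\,z^{-2}+e^{-cz^2}.$$

By symmetry it suffices to consider $[0,U]$. Cover it by the intervals $[U-l-1,U-l]$, $0\le l\le U$. By (8.1), the relevant threshold on the $l$th interval is $z=c\kappa^{-1}e^{l/(2\ell)}$. Each probability is $\lesssim\sqrt\Delta\kappa^2+e^{-c/\kappa^2}$, and their sum is at most a constant times $1+\ell$ times this quantity. Finally, $(1+\ell)\sqrt\Delta\le2$, and $(1+\ell)e^{-c/\kappa^2}\lesssim\kappa^2$ when $\kappa^2\log(2+\ell)\le c_0$. ∎

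### 8.2 Proof of Theorem 1

Clearly $|g_l|\lesssim U^{l+1}$. As $x\ne0$, the Riemann–Lebesgue lemma gives $g_l=o(U^{l+1})$. Hence $|W(u)|\lesssim U^{-k}(1-|u|/U)^q$ and, uniformly on $[-U,U]$ as $U\to\infty$,
$$W(u)=U^{-k}\big\{e^{-iux^\circ}w^\circ(u/U)+o(1)(1-|u|/U)^q\big\}.\tag{8.3}$$
For the four parameters, $w^\circ$ is $w_\sigma$, $-iw_\gamma$, $-w_\lambda$ or $e^{-x}w_\nu/(2\pi)$, and $x^\circ$ is $0,0,0$ or $x$.

Put $M=\kappa U^{-k}(\ell/U)^q$, so that $v=M\min(\ell,\sqrt\ell)$. With $z=(U-|u|)/\ell$, (8.1) gives
$$\sqrt\Delta\,|f(u)|\lesssim Mz^qe^{-z/2},\qquad\sqrt\Delta\,\|f\|_1\lesssim M\ell,\qquad\sqrt\Delta\,\|f\|_2\lesssim M\sqrt\ell .\tag{8.4}$$
For $F$ supported in $[-U,U]\subset[-\pi/\Delta,\pi/\Delta]$, Bessel's inequality states
$$\Delta\sum_r|\mathcal FF(\pm x_r)|^2\le2\pi\|F\|_2^2 .\tag{8.5}$$

Choose a smooth, compactly supported $\tilde g:\mathbb C\to\mathbb C$ with $\tilde g(z)=(\log(1+z)-z)/z$ for $|z|\le1/4$, and put $g(z)=z\tilde g(z)$. On $\Omega$,
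$$\tilde\Psi-\Psi=\log(1+L+d)=L+g(L)+O(|d|).$$
Moreover, $\int|W||d|\lesssim\Delta\|f\|_1\lesssim\sqrt{\Delta U}\,v\le\kappa v$. Thus, on $\Omega$,
$$\hat\Xi-\Xi=\Delta\sum_r\delta_r\mathcal Ff(x_r)\varepsilon_r+Q+O(\kappa v),\qquad Q=\int W\,g(L).\tag{8.6}$$

#### 8.2.1 The bias

This argument is due to Belomestny and Reiß (2006). For the first three weights, Plancherel's identity gives
$$\Big|\int\mathcal F\mu_j\,w_\xi^U\Big|\le\|\mu_j^{(s)}\|_\infty\,U^{-(s+k)}\,\|\mathcal F(w_\xi/u^s)\|_1 .$$
Together with (2.1) and the moment conditions, this proves (d) for $\sigma^2$, $\gamma$ and $\lambda$. For $\nu(x)$,
$$e^xb_j=\mathcal F^{-1}[(w_\nu^U-1)\mathcal F\mu_j](x)+\tfrac12g_2b_j^\sigma-ig_1b_j^\gamma+g_0b_j^\lambda .$$
The first term is the convolution of $\mu_j^{(s)}$ with a function of $L^1$-norm $O(U^{-s})$. The other terms are $O(U^{-s})$ too.

#### 8.2.2 The remainder

**Proposition 3.** $E|Q|^2\lesssim\kappa^2v^2$.

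*Proof.* We have $|g(z)|\lesssim|z|^2$ and $|\partial g|+|\bar\partial g|\lesssim|z|$. The first and second derivatives of $g$ and $\tilde g$ are bounded. Minkowski's inequality, (8.2) and (8.4) give
$$(E|Q|^2)^{1/2}\lesssim\int|W|\,\Delta|H|^2\lesssim\kappa M\ell .$$
This settles $\ell\le1$. For $\ell>1$, it suffices to show that $\operatorname{Var}Q$ and $|EQ|^2$ are $\lesssim\kappa^2M^2\ell$.

*The variance.* Let $L_r=L-a_r\varepsilon_r$ and $Q_r=\int Wg(L_r)$. Both are independent of $\varepsilon_r$. Put
$$D_r(L)=\int W\{a_r\,\partial g(L)+\bar a_r\,\bar\partial g(L)\},\qquad e_r=\int|W||a_r|^2 .$$
Taylor's formula gives
$$Q-Q_r=\varepsilon_rD_r(L_r)+O(\varepsilon_r^2e_r),\qquad |D_r(L_r)-D_r(L)|\lesssim|\varepsilon_r|e_r .$$
By the Efron–Stein inequality,
$$\operatorname{Var}Q\le\sum_rE|Q-Q_r|^2\lesssim\sum_rE|D_r(L)|^2+\sum_re_r^2 .$$
By (8.5), $\sum_r|D_r(L)|^2\lesssim\Delta\int|f|^2|L|^2$, and the mean of this is $\lesssim\kappa^2M^2\ell$. Also $e_r\lesssim\Delta\delta_r^2\kappa M\ell$, so $\sum_re_r^2\lesssim\Delta\kappa^2M^2\ell^2\le\kappa^2M^2\ell$.

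*The mean.* As in Stein's method, expand $\tilde g(L)$ around $L_r$ and then replace $L_r$ by $L$. This gives
$$E[\varepsilon_r\tilde g(L)]=a_rE\,\partial\tilde g(L)+\bar a_rE\,\bar\partial\tilde g(L)+O(|a_r|^2).$$
Multiply by $a_r$ and sum over $r$. Since $\bar\partial\tilde g=0$ on $\{|z|<1/4\}$,
$$|Eg(L(u))|\lesssim\Delta|H(u)|^2\big\{|S(2u)|+P(|L(u)|\ge1/4)+\sqrt\Delta\big\},\qquad S(u)=\Delta\sum_r\delta_r^2e^{iux_r}.$$
Parseval's identity yields $\int_{-U}^U|S(2u)|^2du\lesssim\Delta\sum_r\delta_r^4\lesssim1$. By Cauchy–Schwarz, (8.4) and Proposition 2,
$$|EQ|\lesssim\kappa M\Big\{\sqrt\ell+\frac{\ell}{1+\ell}+\ell\sqrt\Delta\Big\}\lesssim\kappa M\sqrt\ell .\qquad∎$$

#### 8.2.3 The variance of the linear term

The bound $\Delta\sum_r\delta_r^2\lesssim1$ and (8.5) give
$$\tau\lesssim\sqrt\Delta\,\min(\|f\|_1,\|f\|_2)\lesssim v .\tag{8.7}$$

For the lower bound, note that $\|\bar\mu_j'\|_2\le R$. Also $\int e^{|y|}\bar\mu_j\lesssim1$, because $\lambda_l\le R$ and
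$$\log Ee^{2X_{T_j}}=\sum_{l\le j}h_l\Big(\sigma_l^2+\int(e^y-1)^2\nu_l\Big).\tag{8.8}$$
The functions $\bar\mu_j$ thus lie in a compact subset of $L^1$. Hence $\mathcal F\bar\mu_j(u)\to0$ as $|u|\to\infty$, uniformly over $\mathcal G$.

Suppose the lower bound fails. Then $\tau/v\to0$ along a sequence of models and designs with $U\to\infty$. Along it, $U\Delta\to0$ and $y_0=B_j+x^\circ$ is bounded. By (N2), $\delta_r\ge c$ at the grid points near $y_0$. After passing to a subsequence, one of two cases applies.

*First case: $AU^2\to a<\infty$.* By (8.3) and dominated convergence, uniformly in $z$,
$$e^{C_j}U^{k-3}\mathcal Ff(y_0+z/U)\to-\int_{-1}^1w^\circ(u)u^2e^{au^2/2+iuz}du .$$
The limit is continuous and not identically zero. So $|\mathcal Ff(x_r)|\gtrsim U^{3-k}$ at $\gtrsim1/(U\Delta)$ grid points near $y_0$. This gives $\tau^2\gtrsim\Delta U^{5-2k}\asymp v^2$, a contradiction.

*Second case: $AU^2\to\infty$.* Now $\ell/U\to0$, $AU\ell\to1$ and $A\ell^2\to0$. Substitute $u=U-\ell z$, an endpoint expansion of the kind used by van Es and Uh (2005) and Söhl (2014). With $w^*=\lim_{u\uparrow1}w^\circ(u)/(1-u)^q$,
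$$e^{C_j}\sqrt\Delta\,f(u)e^{iuy_0}/M\to-w^*z^qe^{-z}.$$
The convergence is dominated by (8.4). Since $f(-u)=\overline{f(u)}$, uniformly in $y$,
$$\sqrt\Delta\,\mathcal Ff(y_0+y)=-2M\ell e^{-C_j}\Gamma(q+1)\Big\{\operatorname{Re}\frac{w^*e^{iUy}}{(1+i\ell y)^{q+1}}+o(1)\Big\}.\tag{8.9}$$

For $|y|\le c\min(1,1/\ell)$ with $c$ small, $(1+i\ell y)^{-q-1}$ is within $1/4$ of $1$. This interval contains a diverging number of periods of $e^{iUy}$, and each period contains a diverging number of grid points. At a fixed fraction of these points, $|\operatorname{Re}(w^*e^{iUy})|\ge|w^*|/2$. Therefore $\tau^2\gtrsim M^2\ell^2\min(1,1/\ell)=v^2$, again a contradiction. This proves (b).

In Corollary 1, $\ell\sim1/(AU)\to0$. Insert (8.9) into $\tau^2$. By continuity of $\delta_j$, its envelope, $U\Delta\to0$ and the Riemann–Lebesgue lemma,
$$\Delta\sum_r\delta_j(x_r)^2\cos^2(Ux_r+\theta)\to\tfrac12\|\delta_j\|_2^2$$
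uniformly in $\theta$. This gives the stated formula, and in particular $\tau\asymp v$.

#### 8.2.4 Asymptotic normality of the linear term

The linear term in (8.6) equals $G+\sqrt\Delta\,\mathcal D(\mathcal Ff)$, with $\mathcal D$ as in Lemma 1. Bounding by the supremum or by Plancherel's identity,
$$\int(1+|y|)^{-2\varrho}|\mathcal Ff|^2\lesssim\min(\|f\|_1,\|f\|_2)^2 .$$
The same integral for $(\mathcal Ff)'$ obeys this bound with an extra factor $U^2$. Lemma 1 therefore gives
$$\Delta\,E|\mathcal D(\mathcal Ff)|^2\lesssim(\sqrt\Delta+\Delta U^2)v^2\lesssim\sqrt\Delta\,v^2 .$$
With (8.6) and Propositions 2 and 3, this proves (a).

For (c), put $\eta_l=(\hat\Xi_l-\Xi_l-G_l)/\tau_l$ and $\eta_0=0$. By Cauchy–Schwarz, the $(j,\xi)$ summand is at most $\eta_j^2+\eta_{j-1}^2$, evaluated at $U_j$. Consider the intersection of all the events $\Omega_l(U_j)$, $l\in\{j-1,j\}\setminus\{0\}$. By (a) and (b), the probability of its complement and the mean of the sum on it are both $\lesssim\sum_j(\mathcal E_j(U_j)+\mathcal E_{j-1}(U_j))$. This proves (c). Since (N2) entered only through $\tau\gtrsim v$, it also completes Corollary 1. ∎

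### 8.3 Proof of Theorem 2(a), (c) and Corollary 2

Put $K=tV^2$, $t_*=T_{j_*}=\max(t,m/n)$ and $\theta_0=\min(1,1/\sigma_{\max})$. Define
$$\mathfrak m(U)=\max(1,nU^{-p/\beta}),\qquad\Pi(U)=n^2\Delta\,U^{2s+5}\,\mathfrak m(U)^{-3},$$
with $\mathfrak m=1$ if $\beta=0$. The function $\Pi$ is increasing and $\Pi(V)=1$. The tuning is as follows.

- In Case I, $U_*=\rho^{-1/p}$, $J=V/U_*$ and $m=\lceil\mathfrak m(V)J^{-1-s/2}\rceil$.
- In Case II, $m$ is a minimiser in the definition of $\rho$, and $U_*=t_*^{-1/2}$.

**Step 1: the size of the noise.** Let $\bar v(U)^2=\sum_lc_l^2v_l^2$ and $\bar\kappa=\kappa_{j_*}$. Put
$$S_m(U)=n\sqrt\Delta\,m^{-3/2}U^{5/2-k}.$$
Since $1+A_lU^2\lesssim U^2$, the definition of $v_l$ gives
$$(1+A_lU^2)^{-q-3/4}\lesssim\frac{v_l}{\sqrt\Delta\,U^{5/2-k}e^{A_lU^2/2}}\le1 .$$
Moreover, $\sum_lc_l^2\asymp n^2m^{-3}$. Half of this sum comes from the indices $l>j_*-m/2$, for which $T_l\ge t_*/2$. Hence
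$$S_m(U)\,e^{\sigma_{\min}^2t_*U^2/8}\lesssim\bar v(U)\lesssim S_m(U)\,e^{\sigma_{\max}^2t_*U^2/2}.\tag{8.10}$$
If $(m-1)U^2/n$ is bounded, then $(A_{j_*}-A_l)U^2$ is bounded for the same indices. With a constant depending on that bound,
$$\bar\kappa\lesssim\bar v(U)\,m^{3/2}n^{-1}U^{k-1/2}(1+A_{j_*}U^2)^{q+3/4}.\tag{8.11}$$

**Step 2: three properties.** The following hold uniformly in $j$ and in the model.

- **(P1)** $U_*\to\infty$, $(m-1)U_*^2\le n$ and $U_*^{-p}+\mathfrak b(m)\lesssim\rho$.
- **(P2)** $\bar v(\theta_0U_*)\lesssim\rho$, and $\bar v(\theta U_*)/\rho\to\infty$ as $\theta\to\infty$, uniformly in $\Delta$.
- **(P3)** Fix $\theta_1$ and $\omega_0$. If $U/U_*\in[\theta_0,\theta_1]$ and $\bar v(U)\le\omega_0\rho$, then $\bar\kappa^2(m+\log(2+U))\to0$.

*Case I.* Here $U_*^2=\log(1+K)/t\ge\log(1+V^2)\to\infty$ and $J^2=K/\log(1+K)$. Thus $J\ge1$ and $(1+K)^{2/3}\lesssim J^2\le1+K$. If $m\ge2$, then $\mathfrak m(V)=nV^{-p/\beta}$ and
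$$(m-1)/n\le V^{-p/\beta}\le V^{-2}.$$
This proves (P1), and it shows that $0\le t_*U_*^2-\log(1+K)\le1$.

From $\Pi(V)=1$ we obtain $S_m(U_*)/\rho=(\mathfrak m(V)/m)^{3/2}J^{-s-5/2}$. As $1/2\le\mathfrak m(V)/m\le J^{1+s/2}$ and $s\ge2$,
$$(1+K)^{-(2s+5)/4}\lesssim S_m(U_*)/\rho\le J^{-3/2}\lesssim(1+K)^{-1/2}.$$
Now (8.10) gives $\bar v(\theta_0U_*)\lesssim\rho$ and
$$\bar v(\theta U_*)/\rho\gtrsim\theta^{5/2-k}(1+K)^{\sigma_{\min}^2\theta^2/8-(2s+5)/4}.$$
The right side diverges uniformly, because $k\le2$ or $K\ge1$. This is (P2).

In (P3), constants may depend on $\theta_1$ and $\omega_0$. By (8.11),
$$\bar\kappa\lesssim m^{3/2}n^{-1}U_*^{-s-1/2}(1+A_{j_*}U^2)^{q+3/4}.$$
If $m=1$, this yields
$$\bar\kappa\lesssim n^{-1}U_*^{-(s-1-2q)},\tag{8.12}$$
which suffices because $2q<s-1$.

If $m\ge2$, then $m\le2\mathfrak m(V)J^{-1-s/2}$, $1+A_{j_*}U^2\lesssim\log(2J)$ and $V^2\le n/\mathfrak m(V)$. Therefore
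$$m\bar\kappa^2\lesssim\mathfrak m(V)^4n^{-2}V^{-2s-1}J^{-3}\log^{2q+3/2}(2J)\lesssim\Delta V^4\mathfrak m(V)\le n^2\Delta .$$
As $U\lesssim V\le\sqrt n$, (P3) follows from (4.1).

*Case II.* Here $S_m(U_*)=N(m)$. If $m\ge2$, compare $m$ with $\lfloor m/2\rfloor$ in the minimum. This gives $(1-2^{-\beta})\mathfrak b(m)\le N(\lfloor m/2\rfloor)\lesssim N(m)$. Hence $N(m)\asymp\rho$ for every minimiser, and (8.10) proves (P2).

Next, $U_1=t^{-1/2}>V$, so $\Pi(U_1)\ge1$. This means
$$n\sqrt\Delta\,\mathfrak m(U_1)^{-3/2}t^{1/4}\ge t^{p/2}.$$
If $m\le2\mathfrak m(U_1)$, it follows that $N(m)\gtrsim t^{p/2}$. Otherwise $m-1\ge\mathfrak m(U_1)$, and $\mathfrak b(m)\ge t^{p/2}$. So
$$U_*^{-p}\lesssim t^{p/2}+\mathfrak b(m)\lesssim\rho\le N(1)\to0 .$$
Together with $U_*^2\le n/m$, this proves (P1). Finally, $\bar\kappa^2\lesssim\Delta t_*^{-2}\le n^2\Delta/m^2$ and $U\lesssim\sqrt n$, which give (P3).

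**Step 3: conclusion.** Take $U$ as in (P3). Summation by parts shows that $\sum_lc_l\Xi_l$ is a convex combination of the numbers $\xi_l+b_l$, $j_*-m<l\le j_*$. By Theorem 1(d) and (P1), it differs from $\xi_j$ by at most $C\rho$, with $C$ independent of $\theta_1$ and $\omega_0$.

By Theorem 1(a), the events $\Omega_l$ in the window all hold with probability $1-O(m\bar\kappa^2)$. On their intersection, Cauchy–Schwarz bounds the mean square of $\sum_lc_l(\hat\Xi_l-\Xi_l-G_l)$ by
$$Cm(\bar\kappa^2+\sqrt\Delta)\,\bar v^2=o(\bar v^2).$$
Also $\sum_lc_lG_l\sim N(0,\bar\Sigma^2)$, and $\bar\Sigma\asymp\bar v$ by Theorem 1(b). The choice $U=\theta_0U_*$ proves (a).

For (c), fix a large $\omega_0$. By (P2) and continuity, $\bar v(U)=\omega_0\rho$ for some $U/U_*\in[\theta_0,\theta_1(\omega_0)]$. For this cutoff, the Kolmogorov distance between $(\bar\xi_j-\xi_j)/\bar\Sigma$ and $N(0,1)$ has upper limit at most $C/\omega_0$. Letting $\omega_0\to\infty$ slowly enough, with $\omega_0\le\omega$, proves (c).

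For Corollary 2, make this choice in every period with $\xi=\lambda$ and $\beta=0$, so that $m=1$. The product $U^k\bar v(U)$ does not depend on $\xi$. Hence, for all four parameters, $|b_j|/\Sigma_j\le C/\omega_0$ and $\Sigma_j\le C(\omega_0)U_*^{-(s+k)}$. By (8.12) and $n\sqrt\Delta\to0$, the condition of Theorem 1(c) holds. Again let $\omega_0\to\infty$ slowly. ∎

### 8.4 Proof of Theorem 2(b)

The two-point method is used with a perturbation that is nearly invisible at low frequencies, as in Belomestny and Reiß (2006). Here the perturbation must also be localised in time.

In the first model, every period has volatility $\sigma_0\in(\sigma_{\min},\sigma_{\max})$ with $e^{\sigma_0^2}<R$, and $\mu_0(y)=\eta_0e^{-y^2/2}$. The drift is fixed by the martingale condition. For small $\eta_0$, all defining bounds of the class hold strictly, by (8.8).

In the second model, add $a\vartheta_l(\dot\sigma^2,\dot\mu)$ to $(\sigma_0^2,\mu_0)$ in period $l$, and adjust the drift. The time profile is
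$$\vartheta_l=\Lambda\Big(\frac{l-j}m\Big)-\varsigma\,\Lambda\Big(\frac{l-j-2m}m\Big),$$
with an integer $m$ and with $\varsigma\in(0,1]$ chosen so that $\sum_{l=1}^\infty\vartheta_l=0$. Then $\vartheta_j=1$ and $|\vartheta_l-\vartheta_{l'}|\le2\min(1,|l-l'|/m)$. The Hölder condition holds if $2a|\dot\xi|\le R(m/n)^\beta$.

The exponent $\Psi_l$ changes by $a\Theta_l\dot\psi$, where $\Theta_l=n^{-1}\sum_{1\le l'\le l}\vartheta_{l'}$. We have $|\Theta_l|\le m/n$, and $\Theta_l=0$ unless $j-m<l<j+3m$.

Let $F_l$ be the difference of the two option functions. Its Fourier transform is the difference of the two functions $\phi_l(z)$, divided by $iz(1+iz)$. This is entire, because $\dot\psi(0)=\dot\psi(i)=0$.

For the perturbations below, both models and their convex combinations satisfy $|\phi_l(z)|\lesssim e^{-\sigma_{\min}^2T_lu^2/2}$ on $|\operatorname{Im}z|\le R$, where $u=\operatorname{Re}z$. So, on the lines $z=u\pm iR$,
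$$|\mathcal FF_l(z)|\lesssim a\,\frac mn\,\frac{|\dot\psi(z)|}{1+u^2}\,e^{-\sigma_{\min}^2T_lu^2/2}.$$
By (N2) and a comparison of sums with integrals on each grid cell,
$$\sum_r\frac{F_l(x_{l,r})^2}{\delta_{l,r}^2}\lesssim\frac1\Delta\int e^{2R|y|}\big(F_l^2+\Delta^2F_l'^2\big)\,dy .$$
Apply Plancherel's identity on the two lines. Since $\Delta^2\le T_l$, the resulting factor $1+\Delta^2|z|^2$ is absorbed by the exponential. The Kullback–Leibler divergence thus satisfies
$$\mathrm{KL}\lesssim\frac{a^2m^2}{n^2\Delta}\sum_{\substack{1\le l\le n\\ j-m<l<j+3m}}I_l,\qquad I_l=\sum_\pm\int\frac{|\dot\psi(u\pm iR)|^2}{(1+u^2)^2}e^{-cT_lu^2}du .\tag{8.13}$$

*Case I.* Take the perturbation of Lemma 2 with $U=\theta U_*$ and $\theta\ge2$. Put $m=\lceil\mathfrak m(U)\rceil$ and $a=\eta U^{-p}$. For small $\eta$, the second model lies in $\mathcal G_\beta^\xi$.

As $(m-1)/n\le U^{-2}$, every index in (8.13) satisfies $T_lU^2\ge\theta^2\log(1+K)-1$. This is at least $1$ when $k=3$, because then $K\ge1$. Lemma 2 gives
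$$I_l\lesssim\int_{U/2}^\infty u^{2k-6}e^{-cT_lu^2}du+e^{-U^2/8}\lesssim U^{2k-5}e^{-c'T_lU^2}.$$
Consequently,
$$\mathrm{KL}\lesssim\eta^2\,\Pi(U)^{-1}(1+K)^{-c'\theta^2}.$$
Let $b=2s+5+3p/\beta$, or $b=2s+5$ if $\beta=0$. Then $\Pi(U)\ge\Pi(U_*)\ge J^{-b}\ge(1+K)^{-b/2}$. A large constant $\theta$ therefore gives $\mathrm{KL}\lesssim\eta^2$.

*Case II.* Take $\dot\sigma^2=1$, $\dot\mu=0$ and $a=\eta\rho$. Then $\dot\psi(z)=-z(z-i)/2$ and $I_l\lesssim T_l^{-1/2}$. The sum in (8.13) is $\lesssim m\max(t,m/n)^{-1/2}$, so $\mathrm{KL}\lesssim a^2/N(m)^2$.

If $\beta=0$, take $m=1$. Otherwise take the least $m$ with $(m/n)^\beta\ge\rho/2$. In both cases $\mathfrak b(m)<\rho/2$, so the definition of $\rho$ forces $N(m)\ge\rho/2$. For small $\eta$, the second model lies in the class and $\mathrm{KL}\lesssim\eta^2$.

In both cases, choose $\eta$ so small that $\mathrm{KL}\le1/2$. The two values of $\xi_j$ differ by at least a constant times $\rho$, and Pinsker's inequality proves (b). ∎

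For the claim at the end of Section 4.1, take $j=n$, $m=1$, a fixed large $U$ and $a=\eta U^{-p}$. Only $l=n$ enters (8.13), and $\mathrm{KL}\lesssim\eta^2/(n^2\Delta)$. The two values of $\xi_n$ remain a fixed distance apart.

### 8.5 Proofs for Chapter 5

*Proof of Proposition 1.* On $\Omega$, replacing $\phi$ by $\tilde\phi$ changes $f$ pointwise by at most $2|f||L+d|$. The map $f\mapsto\tau$ is a seminorm that obeys the first bound in (8.7). Apply Minkowski's inequality with (8.2), once to the $L^1$-norm and once to the squared $L^2$-norm. This gives $E[1_\Omega(\hat\tau-\tau)^4]\lesssim\kappa^4v^4$, and the first claim follows from $\tau\asymp v$.

By Cauchy–Schwarz, every standard normal variable $Z$ then satisfies
$$E\big[1_{\Omega_j}(1+Z^2)(\hat\tau_j/\tau_j-1)^2\big]\lesssim\kappa_j^2 .\tag{8.14}$$
The relative error of the estimated $\Sigma_j$ or $\bar\Sigma$ is at most the largest relative error of the $\hat\tau_l$ involved. Summing (8.14) over these maturities proves the second claim. ∎

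*Proof of Theorem 3.* Homogeneity gives $\Xi_j=T_j\int W\psi_1$ exactly. Put $Y_j=G_j/\tau_j$, $\hat Y_j=(\hat\Xi_j-\Xi_j)/\hat\tau_j$ and $D=\operatorname{diag}(\tau_j/\hat\tau_j)$. The $Y_j$ are independent standard normal variables.

Let $e$ be the unit vector in the direction of $(T_j/\tau_j)_j$. Then $\sqrt{\mathcal Q}$ is the distance from $\hat Y$ to the line spanned by $De$. By Theorem 1 and (8.14), $\|\hat Y-Y\|$, $\|DY-Y\|$ and $\|D-I\|$ tend to zero in probability.

The projection of $Y$ on that line is $De\,\langle e,DY\rangle/\|De\|^2$. It differs from $e\langle e,Y\rangle$ by $o_P(1)$. Hence
$$\sqrt{\mathcal Q}=\|Y-e\langle e,Y\rangle\|+o_P(1).$$
The first term has the $\chi_{n-1}$ distribution, whose density is bounded uniformly in $n\ge2$. ∎

## Appendix A. Additional lemmas

The following result of Rio (2009) is used; see also Bobkov (2013). Let $\eta_1,\dots,\eta_N$ be independent and centred, with total variance $\Sigma^2>0$. Their sum can be coupled with a variable $Z\sim N(0,\Sigma^2)$ so that
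$$E\Big(\sum_r\eta_r-Z\Big)^2\le C\,\Sigma^{-2}\sum_rE\eta_r^4,$$
where $C$ is an absolute constant.

**Lemma 1.** *Under (N1), there are independent standard normal variables $\zeta_{j,r}$ with the following property. For every maturity and every $F\in C^1(\mathbb R,\mathbb C)$, the sum $\mathcal D(F)=\sqrt\Delta\sum_r\delta_r(\varepsilon_r-\zeta_r)F(x_r)$ satisfies*
$$E|\mathcal D(F)|^2\lesssim\int(1+|y|)^{-2\varrho}\big(\sqrt\Delta\,|F|^2+\Delta|F'|^2\big)\,dy .$$

*Proof.* Partition $\mathbb R$ into intervals $I$ of length $\sqrt\Delta$. Each contains at most $2/\sqrt\Delta$ grid points. Let $\delta_I$ be the largest $\delta_r$ on $I$.

By Rio's inequality, $\sum_{x_r\in I}\delta_r\varepsilon_r$ can be coupled with a normal variable of the same variance, with mean square error $\lesssim\delta_I^2$. Draw the $\zeta_r$, $x_r\in I$, from the standard normal law conditioned on $\sum_{x_r\in I}\delta_r\zeta_r$ being equal to that variable. Do this independently for all intervals and maturities.

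Let $F_I$ be the mean of $F$ over $I$. Then
$$|F_I|^2\le\Delta^{-1/2}\int_I|F|^2,\qquad |F(x_r)-F_I|^2\le\sqrt\Delta\int_I|F'|^2 .$$
Split $F(x_r)$ into $F_I$ and $F(x_r)-F_I$. The contribution of $I$ to $\mathcal D(F)$ then has mean square
$$\lesssim\delta_I^2\int_I\big(\sqrt\Delta\,|F|^2+\Delta|F'|^2\big).$$
These contributions are independent and centred, and $\delta_I\lesssim(1+|y|)^{-\varrho}$ for $y\in I$. ∎

Given a number $\dot\sigma^2$ and a real function $\dot\mu$ with Gaussian tails, put $\dot\nu=e^{-y}\dot\mu$ and $\dot\lambda=\int\dot\nu$. Define $\dot\gamma$ by the martingale condition and $\dot\psi$ by (2.1). Then $\dot\psi$ is entire and $\dot\psi(0)=\dot\psi(i)=0$.

**Lemma 2.** *For each $\xi$ and all large $U$, there is such a pair with $|\dot\sigma^2|\le1$, $|\dot\xi|\asymp1$ and*
$$|\dot\mu(y)|\lesssim U^ke^{-y^2/2},\qquad|\dot\mu^{(l)}(y)|\lesssim U^{k+l}e^{-y^2/4}\quad(l\le s).$$
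*Moreover, for $|\operatorname{Im}z|\le R$ and $u=\operatorname{Re}z$,*
$$|\dot\psi(z)|\lesssim|u|^{k-1}1_{\{|u|>U/2\}}+(1+|u|)e^{-U^2/16}.$$

*Proof.* Let $\chi$ be smooth, even and nonnegative, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $P_3(u)=-u^2/2$, $P_2(u)=iu$, $P_1=-1$ and $P_0=0$. Define
$$P(u)=\begin{cases}P_k(u)\,(1-\chi(u/U)),&k\ge1,\\[2pt] U^{-1}e^{iux}\big(\chi(u/(2U))-\chi(u/U)\big),&k=0.\end{cases}$$
Take $\dot\sigma^2=1_{\{k=3\}}$ and $\dot\mu(y)=e^{-y^2/2}\mathcal F^{-1}[P-P_k](y)$. Then $\dot\mu(y)=U^kh(U(y-x^\circ))e^{-y^2/2}$ for a fixed real Schwartz function $h$. This gives the bounds on $\dot\mu$.

Let $\mathfrak n$ be the standard normal density. Then $\mathcal F\dot\mu=(P-P_k)*\mathfrak n$. We have $|P(u)|\lesssim|u|^{k-1}1_{\{|u|\ge U\}}$, and $|\mathfrak n(z-u')|\lesssim\mathfrak n(u-u')$ on the strip. Hence $|P*\mathfrak n(z)|\lesssim e^{-U^2/16}$ for $|u|\le U/2$, and $|P*\mathfrak n(z)|\lesssim|u|^{k-1}$ otherwise.

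The difference $\dot\psi-P*\mathfrak n$ is affine, because the quadratic terms cancel. At $0$ and at $i$ it is $O(e^{-U^2/16})$, since $\dot\psi$ vanishes there. Its coefficients are thus of that order, which proves the bound on $\dot\psi$.

It also follows that the polynomial part of $\dot\psi$ in (2.1) equals $P_k*\mathfrak n$, up to coefficients that tend to zero. So $\dot\gamma\to1$ if $k=2$, and $\dot\lambda\to1$ if $k=1$. If $k=3$, then $\dot\sigma^2=1$. If $k=0$, then $\dot\nu(x)=e^{-x-x^2/2}(2\pi)^{-1}\int\chi>0$. ∎

## References

[S] The source report, on the estimation of inhomogeneous Lévy processes from discretely observed option prices. I attribute it from memory to S. Tendijck, TU Delft.

Belomestny, D. and Reiß, M. (2006). Spectral calibration of exponential Lévy models. *Finance Stoch.* 10, 449–474.

Bobkov, S. G. (2013). Entropic approach to E. Rio's central limit theorem for $W_2$ transport distance. *Statist. Probab. Lett.* 83, 1644–1648.

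Carr, P. and Madan, D. (1999). Option valuation using the fast Fourier transform. *J. Comput. Finance* 2(4), 61–73.

van Es, B. and Uh, H.-W. (2005). Asymptotic normality of kernel-type deconvolution estimators. *Scand. J. Statist.* 32, 467–483.

Qin, L. and Todorov, V. (2019). Nonparametric implied Lévy densities. *Ann. Statist.* 47, 1025–1060.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 802–817.

Söhl, J. (2014). Confidence sets in nonparametric calibration of exponential Lévy models. *Finance Stoch.* 18, 617–649.

Söhl, J. and Trabs, M. (2014). Option calibration of exponential Lévy models: confidence intervals and empirical results. *J. Comput. Finance* 18(2), 91–119.

Todorov, V. (2019). Nonparametric spot volatility from options. *Ann. Appl. Probab.* 29, 3590–3636.
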